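# Primal-Dual Gap Estimators and the Distance to the Solution Set of Membrane Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal-dual gap estimator for a quasi-variational inequality bounds the distance of a point to its best response. We ask whether it also bounds the distance to the solution set, for $N$ ordered membranes governed by the Laplacian and enclosing prescribed volumes. We consider feasible points and require uniform constants as long as the points and the $L^2$-forces stay bounded and the volumes stay away from zero. For $N=2$ the distance in the energy norm is bounded linearly, and we give an explicit guaranteed estimate. For $N=3$ the bound holds with exponent $\frac12$, which is optimal. For $N\ge4$ no uniform bound holds with any modulus of continuity: on every bounded domain there are smooth forces for which a part of the solution set disappears under an arbitrarily small change of one volume. Without volume constraints the exponent $\frac12$ is valid for all $N$ and optimal for all $N\ge3$.

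## 1 Introduction

Quasi-variational inequalities (QVIs) often have many solutions, so the natural error of an approximation is its distance to the solution set. Stengl [Ste21] extends the primal-dual gap estimators of [BM20] to equilibrium problems. He sets this distance aside as difficult to estimate and bounds the distance to the best response instead. One of his applications is a model of the pericardium, in which two membranes enclose a fixed amount of liquid, and he shows that it can have infinitely many solutions. We ask whether a small estimator places an approximation near one of them, and whether the number of membranes matters.

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded domain. Let $U:=H_0^1(\Omega)$ carry the norm $\|v\|:=\|\nabla v\|_{L^2}$, with dual norm $\|\cdot\|_*$, and put $A:=-\Delta:U\to U^*$. The $L^2$-product is $(\cdot,\cdot)$, and product spaces carry Euclidean norms. For $N\ge2$ membranes $u\in U^N$, forces $f\in L^2(\Omega)^N$ and volumes $m\in(0,\infty)^{N-1}$, we define the gaps $d_k=d_k(u):=u_{k+1}-u_k$ and the sets
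$$\mathcal O:=\{u\in U^N: d_k\ge0\text{ for all }k\},\qquad \mathcal F_m:=\Big\{u\in\mathcal O:\int d_k=m_k\text{ for all }k\Big\}.$$
Each membrane minimizes its energy $J_i(v):=\frac12\|v\|^2-(f_i,v)$ while the others are held fixed. With $K_i(u):=\{v\in U:(v,u_{-i})\in\mathcal F_m\}$ and its indicator function $I_{K_i(u)}$, this gives the equilibrium functional
$$\mathcal E(v,u):=\sum_{i=1}^N\big(J_i(v_i)+I_{K_i(u)}(v_i)\big).$$
For $N=2$ this is the functional $\mathcal E_{\rm QVI}$ of [Ste21, Section 4.4] with given forces. The state-dependent forces used in the experiments there are covered by Corollary 9.

For $u\in\mathcal F_m$, the *best response* $\mathcal B(u)$ is the unique minimizer of $\mathcal E(\cdot,u)$, and $r(u):=\|u-\mathcal B(u)\|$ is the *residual*. The solution set of the QVI is
$$S(f,m):=\{u\in\mathcal F_m:u=\mathcal B(u)\}.$$
It contains the minimizer of $\sum_iJ_i(u_i)$ over $\mathcal F_m$, the variational equilibrium (cf. [Ros65]). By strong convexity and weak duality, every primal-dual gap estimator $\eta$ satisfies
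$$\tfrac12r(u)^2\le\eta_{\rm opt}(u)^2:=\mathcal E(u,u)-\mathcal E(\mathcal B(u),u)\le\eta^2,\tag{1}$$
see [Ste21, Section 3]. We therefore prove upper bounds in terms of $r$ and give counterexamples in terms of $\eta_{\rm opt}$.

For $R\ge1$ we call $(f,m,u)$ *$R$-admissible* if
$$u\in\mathcal F_m,\qquad\|u\|\le R,\qquad\|f_i\|_{L^2}\le R,\qquad m_k\ge1/R\quad\text{for all }i,k.$$
Throughout, $C$ denotes constants depending only on $\Omega$, $N$ and $R$.

**Theorem 1.**

1. *Let $N=2$. Every $R$-admissible triple satisfies $\operatorname{dist}(u,S(f,m))\le C\,r(u)$.*
2. *Let $N=3$. For every $R$-admissible triple there is $u^*\in S(f,m)$ with*
$$\|u-u^*\|\le C\,r(u)^{1/2}\qquad\text{and}\qquad\|u-u^*\|_{L^2}\le C\,r(u).$$
*The exponent $\frac12$ cannot be increased, even if $r$ is replaced by $\eta_{\rm opt}$ and the constant may depend on $f\in L^\infty(\Omega)^3$ and $m$.*
3. *Let $N\ge4$. There are $f\in C^\infty(\overline\Omega)^N$, $R\ge1$ and $R$-admissible triples $(f,m^j,u^j)$ with*
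$$\eta_{\rm opt}(u^j)\to0\qquad\text{and}\qquad\liminf_{j\to\infty}\operatorname{dist}_{L^2}\big(u^j,S(f,m^j)\big)>0.$$

In the third assertion the volumes vary. It excludes every bound that is locally uniform in $m$, but not bounds whose constants blow up near exceptional volumes.

Earlier work concerns distinguished solutions or finite dimensions. The variational equilibrium without volume constraints is the classical $N$-membranes problem [CVC85, ARS05], and a posteriori estimates for two membranes are given in [BBBV12]. Non-uniqueness for the two-membrane QVI without volume constraints is discussed in [CDV17, GMR23], and the latter paper constructs solutions by monotone iteration. For other obstacle-type QVIs, stability is known under smallness or concavity assumptions [Wac19, CW21] and for minimal and maximal solutions [AHR19, AHRW23]. Error bounds at non-isolated solutions are available in finite dimensions, for polyhedral problems [Rob81] and for first order systems of generalized Nash games [DFFH14, IS14]. Applied to a discretization, they do not provide mesh-independent constants. We know of no earlier bound for the distance to the full solution set of the present QVI. Our bounds need no smallness, strict complementarity or free boundary regularity.

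Section 2 treats the problem without volume constraints. Section 3 adds these constraints and proves the upper bounds in Theorem 1. Section 4 contains the two counterexamples.

## 2 A Posteriori Theory without Volume Constraints

Replacing $\mathcal F_m$ by $\mathcal O$ in the definitions above gives objects $K_i^0(u)$, $\mathcal B^0(u)$, $r_0(u)$ and $S_0(f)$. Thus $K_i^0(u)=\{v\in U:u_{i-1}\le v\le u_{i+1}\}$, where conditions involving $u_0$ or $u_{N+1}$ are always omitted. The component $b_i=\mathcal B_i^0(u)\in K_i^0(u)$ is characterized by
$$\langle Ab_i-f_i,v-b_i\rangle\ge0\quad\text{for all }v\in K_i^0(u).\tag{2}$$
The problem is invariant under the *reflection* $(u_i,f_i)_i\mapsto(-u_{N+1-i},-f_{N+1-i})_i$. We write $g_k:=f_{k+1}-f_k$ and $F:=\max_i|f_i|\in L^2(\Omega)$.

**Theorem 2.** *Let $N\ge2$, $u\in\mathcal O$ and $\varepsilon:=\sum_i\|u_i-\mathcal B^0_i(u)\|\le\sqrt N\,r_0(u)$. There are $u^*\in S_0(f)$ and $\rho\in U$ with $\|\rho\|\le2\varepsilon$ such that, for all $i$,*
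$$|u_i-u_i^*|\le\rho\ \text{ a.e.}\qquad\text{and}\qquad\|u_i-u_i^*\|\le\sqrt2\,\varepsilon+\sqrt{2(F,\rho)}.$$

We begin with a Lewy–Stampacchia inequality (cf. [Rod87, ARS05]) that holds for approximate equilibria.

**Lemma 3.** *With $u$ and $\varepsilon$ as in Theorem 2, every $\varphi\in U$ with $\varphi\ge0$ satisfies*
$$|\langle Au_i,\varphi\rangle|\le(F,\varphi)+\varepsilon\|\varphi\|\qquad\text{for all }i.$$

*Proof.* Let $b:=\mathcal B^0(u)$ and $\varepsilon_i:=\sum_{j\ge i}\|u_j-b_j\|$. We prove $\langle Au_i,\varphi\rangle\ge-(F,\varphi)-\varepsilon_i\|\varphi\|$ for all $\varphi\ge0$ by downward induction. The upper bound then follows by reflection.

For $i=N$, take $v=b_N+\varphi$ in (2). For $i<N$, put $z:=u_{i+1}-b_i\ge0$ and let $\mathcal C$ be the closure of the convex cone
$$\{\psi\in U:0\le\psi\le tz\text{ for some }t>0\}.$$
By (2), $\langle Ab_i-f_i,\psi\rangle\ge0$ on $\mathcal C$. Let $\varphi_0$ be the projection of $\varphi$ onto $\mathcal C$ in $U$, and let $\varphi_1:=\varphi-\varphi_0$. Then $\|\varphi_1\|\le\|\varphi\|$, and $\langle Az,\varphi_1\rangle\le0$ because $z\in\mathcal C$.

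The function $\min(\varphi_0,\varphi)$ lies in $\mathcal C$ and has distance $\|\varphi_1^+\|\le\|\varphi_1\|$ from $\varphi$. Uniqueness of the projection gives $\varphi_1\ge0$. Hence the induction hypothesis applies to $\varphi_1$, and
$$\langle Ab_i,\varphi\rangle\ge(f_i,\varphi_0)+\langle Au_{i+1},\varphi_1\rangle\ge-(F,\varphi)-\varepsilon_{i+1}\|\varphi\|.$$
Replacing $b_i$ by $u_i$ costs at most $\|u_i-b_i\|\|\varphi\|$. ∎

*Proof of Theorem 2.* We enclose $u$ between a subsolution and a supersolution, following the order approach of [Tar74]. Both have to be constructed within distance $O(\varepsilon)$ of $u$.

Let $b:=\mathcal B^0(u)$, and let $\rho_j$ be the element of least norm in $\{v\in U:v\ge|b_j-u_j|\}$. Then $A\rho_j\ge0$ and $\|\rho_j\|\le\|b_j-u_j\|$. Define
$$\rho:=2\sum_j\rho_j,\qquad v_i:=b_i+\rho_i+2\sum_{j>i}\rho_j,\qquad\overline u_i:=\min_{j\ge i}v_j.$$
Since $u_i\le v_i\le u_i+\rho$ and $u\in\mathcal O$, we have $\overline u\in\mathcal O$ and $u_i\le\overline u_i\le u_i+\rho$. For $i<N$,
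$$\overline u_{i+1}-\overline u_i\le(v_{i+1}-v_i)^+=(b_{i+1}-b_i-\rho_i-\rho_{i+1})^+\le u_{i+1}-b_i.$$
Let $\varphi\in U$ satisfy $0\le\varphi\le\overline u_{i+1}-\overline u_i$, with no upper bound if $i=N$. Then $\overline u_i=v_i$ on $\{\varphi>0\}$, and $b_i+\varphi\in K_i^0(u)$. Consequently,
$$\langle A\overline u_i-f_i,\varphi\rangle=\langle Av_i-f_i,\varphi\rangle\ge\langle Ab_i-f_i,\varphi\rangle\ge0.\tag{3}$$
By reflection we obtain $\underline u\in\mathcal O$ with $u_i-\rho\le\underline u_i\le u_i$ and the reflected form of (3).

The set $W:=\{w\in\mathcal O:\underline u\le w\le\overline u\}$ is closed, convex and contains $u$. We claim that it is invariant under replacing one component by its best response. Let $w\in W$, $c:=\mathcal B_i^0(w)$ and $\varphi:=(c-\overline u_i)^+$. Since $c\le w_{i+1}\le\overline u_{i+1}$, this $\varphi$ is allowed in (3). Moreover, $c-\varphi=\min(c,\overline u_i)\in K_i^0(w)$, so $\langle Ac-f_i,\varphi\rangle\le0$. Subtracting (3) gives $\|\varphi\|^2\le0$. Thus $c\le\overline u_i$, and by reflection $c\ge\underline u_i$, which proves the claim.

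Let $u^*$ minimize $\sum_iJ_i(w_i)$ over $W$. If some $u_i^*$ differed from its best response, replacing it would lower the energy within $W$. Hence $u^*\in S_0(f)$, and $|u_i-u_i^*|\le\rho$.

Finally, let $e:=u_i-u_i^*$. We apply Lemma 3 to $u$ and to $u^*$ with the test functions $e^+$ and $e^-$. This yields $\|e\|^2\le2(F,\rho)+\sqrt2\,\varepsilon\|e\|$, which implies the energy estimate. ∎

The best response is nonexpansive with respect to the forces in $\|\cdot\|_*$. Hence Theorem 2 also shows that the whole set $S_0(f)$ depends Lipschitz continuously on $f$, from $\|\cdot\|_*$ to the Hausdorff distance of $L^2$.

The remaining sections use the following first order system.

**Lemma 4.** *A point $u\in\mathcal O$ belongs to $S_0(f)$ if and only if there are nonnegative $\alpha_k,\beta_k\in L^2(\Omega)$, $1\le k<N$, with*
$$Au_i=f_i+\beta_{i-1}-\alpha_i,\qquad\alpha_kd_k=\beta_kd_k=0,\tag{4}$$
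*where $\beta_0=\alpha_N=0$. In this case $|Au_i|\le F$, and the following hold.*

- (a) *$Ad_k\le g_k$ a.e. on $\{d_k>0\}$.*
- (b) *If $z\in U$ satisfies $z\ge0$ and $Az\ge g_k$, then $d_k\le z$. We call such a $z$ a barrier.*
- (c) *$A(u_N-u_1)=\sum_kg_k+\alpha_1+\beta_{N-1}$.*
- (d) *For $i<l$, we have $g_i+\dots+g_{l-1}\le0$ a.e. on $\{u_{i-1}<u_i=u_l<u_{l+1}\}$.*

*Proof.* System (4) implies (2) with $b=u$. Conversely, let $u\in S_0(f)$. Lemma 3 gives $Au_i\in L^2(\Omega)$ and $|Au_i|\le F$. Put $h:=Au_i-f_i$ and test (2) with $u_i+\zeta d_i$ and $u_i-\zeta d_{i-1}$, where $\zeta\in C_c^\infty(\Omega)$ and $0\le\zeta\le1$. If a neighbour is missing, use $u_i\pm\zeta$ instead. We find $h\ge0$ on $\{d_i>0\}$, or everywhere if $i=N$, and $h\le0$ on $\{d_{i-1}>0\}$, or everywhere if $i=1$. So $\beta_{i-1}:=h^+$ and $\alpha_i:=h^-$ satisfy (4).

System (4) gives (c) and
$$Ad_k=g_k+\alpha_k+\beta_k-\alpha_{k+1}-\beta_{k-1},\tag{5}$$
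hence (a). Testing $A(d_k-z)$ with $(d_k-z)^+$ gives (b). On the set in (d) we have $\beta_{i-1}=\alpha_l=0$. There also $A(u_l-u_i)=0$ a.e., because $u_l-u_i\in H^2_{\rm loc}(\Omega)$ vanishes on this set. Thus $0=f_l-f_i+\beta_{l-1}+\alpha_i$ a.e. on it, which proves (d). ∎

The multipliers $\alpha_k$ and $\beta_k$ are the contact forces on the two sides of the $k$-th gap. Unlike the variational equilibrium, a general solution of the QVI need not balance them.

## 3 A Posteriori Theory with Volume Constraints

Let $\phi:=A^{-1}1$ be the torsion function, so that $\int v=\langle A\phi,v\rangle$ and $\|1\|_*=\|\phi\|$. The volume constraints act through constant pressures $p\in\mathbb R^N$. We always write $q_k:=p_{k+1}-p_k$.

**Lemma 5.** *For every $u\in\mathcal F_m$ there is $p\in\mathbb R^N$ such that $\mathcal B(u)$ equals $\mathcal B^0(u)$ computed with the forces $f+p$. For $R$-admissible triples, $|p|+r(u)+\operatorname{dist}(u,S(f,m))\le C$. Moreover,*
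$$S(f,m)=\mathcal F_m\cap\bigcup_{p\in\mathbb R^N}S_0(f+p).\tag{6}$$

*Proof.* We have $K_i(u)=\{v\in K_i^0(u):\int v=\int u_i\}$. Let $v^\pm:=u_{i\pm1}$, or $v^\pm:=u_i\pm\phi$ if that neighbour is missing. These functions lie in $K_i^0(u)$ and satisfy $\pm\int(v^\pm-u_i)>0$. Hence the scalar constraint has a Lagrange multiplier $p_i$. This proves the first claim and one inclusion in (6). The other inclusion is immediate from (2).

For an admissible triple, $b:=\mathcal B(u)$ is bounded because $J_i(b_i)\le J_i(u_i)$. Likewise, the variational equilibrium is bounded, since its total energy is at most that of $u$. Finally, the two inequalities $p_i\int(v^\pm-u_i)\le\langle Ab_i-f_i,v^\pm-b_i\rangle$ bound $p_i$. ∎

In particular, it suffices to prove the upper bounds of Theorem 1 for $r(u)$ below a threshold depending only on $\Omega$ and $R$.

To write down the estimator, choose $p\in\mathbb R^N$, nonnegative $\alpha_k,\beta_k\in U^*$ and fluxes $\sigma_i\in L^2(\Omega;\mathbb R^n)$ with
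$$-\operatorname{div}\sigma_i=f_i+p_i+\beta_{i-1}-\alpha_i.$$
For $u\in\mathcal F_m$ put
$$\eta^2:=\frac12\sum_i\|\nabla u_i-\sigma_i\|_{L^2}^2+\sum_k\langle\alpha_k+\beta_k,d_k\rangle.\tag{7}$$
Every $v\in K_i(u)$ satisfies $-d_i\le u_i-v\le d_{i-1}$ and
$$J_i(u_i)-J_i(v)=\tfrac12\|\nabla u_i-\sigma_i\|_{L^2}^2-\tfrac12\|\nabla v-\sigma_i\|_{L^2}^2+\langle\beta_{i-1}-\alpha_i,u_i-v\rangle.$$
Therefore $\eta_{\rm opt}(u)\le\eta$, as in (1).

### 3.1 Case Study: Two Membranes

Let $N=2$. We drop the index from $d,g,m,q,\alpha,\beta$. The following estimate is global, and its constants do not involve the forces.

**Theorem 6.** *For every $u\in\mathcal F_m$ and every estimator of the form (7),*
$$\operatorname{dist}(u,S(f,m))\le2\eta+\frac{\|\phi\|}{\sqrt2\,m}\big(2\|d\|\,\eta+\eta^2\big).\tag{8}$$

We first describe the solution set. Let $d^*$ be the unique minimizer of $\frac12\|z\|^2-(g,z)$ over $\{z\in U:z\ge0,\ \int z=m\}$.

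**Lemma 7.** *There are unique $q^*\in\mathbb R$ and $0\le\mu^*\in L^2(\Omega)$ with $Ad^*=g+q^*+\mu^*$ and $\mu^*d^*=0$. The set $S(f,m)$ consists exactly of those $u\in U^2$ for which*
$$u_2-u_1=d^*,\qquad A(u_1+u_2)=f_1+f_2+s+\nu\tag{9}$$
*with some $s\in\mathbb R$ and some $\nu\in L^2(\Omega)$ satisfying $|\nu|\le\mu^*$.*

*Proof.* Let $u\in S(f,m)$, which is non-empty. By (5) and (6), $Ad=g+q+\alpha+\beta$ and $(\alpha+\beta)d=0$. These are sufficient optimality conditions, so $d=d^*$. Testing with $d^*$ determines $q=q^*$ and hence $\alpha+\beta=\mu^*$. Thus (9) holds with $s=p_1+p_2$ and $\nu=\beta-\alpha$.

Conversely, (9) gives (4) for the forces $f+p$, with $\alpha=\frac12(\mu^*-\nu)$, $\beta=\frac12(\mu^*+\nu)$, $p_1=\frac12(s-q^*)$ and $p_2=\frac12(s+q^*)$. ∎

The solutions constructed in [Ste21, Section 4.4] correspond to $(s,\nu)=t(q^*,\mu^*)$ with $|t|<1$. The full set is infinite-dimensional whenever $\mu^*\ne0$. Its stability comes from a property of order intervals, which we prove by comparing support functions.

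**Lemma 8.** *Let $\mu,\nu\in U^*$ satisfy $-\mu\le\nu\le\mu$. There is $\nu^*\in L^2(\Omega)$ with $|\nu^*|\le\mu^*$ and $\|\nu-\nu^*\|_*\le\|\mu-\mu^*\|_*$.*

*Proof.* The set $\{\nu'\in L^2(\Omega):|\nu'|\le\mu^*\}$ is convex and closed in $U^*$. Let $\nu^*$ be the projection of $\nu$ onto it, and put $v:=A^{-1}(\nu-\nu^*)$. Then $\nu^*$ maximizes $(\nu',v)$ over this set, so $(\nu^*,v)=(\mu^*,|v|)$. Since $\langle\nu,v\rangle\le\langle\mu,|v|\rangle$ and $\||v|\|=\|v\|$, we obtain
$$\|v\|^2=\langle\nu-\nu^*,v\rangle\le\langle\mu-\mu^*,|v|\rangle\le\|\mu-\mu^*\|_*\|v\|.\qquad∎$$

*Proof of Theorem 6.* Let $e_i:=A^{-1}(-\operatorname{div}\sigma_i)-u_i$, so that $\|e_i\|\le\|\nabla u_i-\sigma_i\|_{L^2}$. Put
$$e:=e_2-e_1,\quad e':=e_1+e_2,\quad\mu:=\alpha+\beta,\quad t:=\langle\mu,d\rangle,\quad t^*:=(\mu^*,d).$$
Then $t,t^*\ge0$ and
$$\|e\|^2+\|e'\|^2+4t\le4\eta^2.\tag{10}$$
With $y:=d-d^*$ and $x:=y+e$ we have
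$$Ax=q-q^*+\mu-\mu^*.\tag{11}$$
Since $\int y=0$, testing with $y$ gives $\langle Ax,y\rangle\le t-t^*$. Equivalently,
$$\|x\|^2+\|y\|^2+2t^*\le\|e\|^2+2t.\tag{12}$$
In particular $\|x\|\le2\eta$. As $\|x\|^2+\|y\|^2\ge\frac12\|e\|^2$, we also get $t^*\le\frac14\|e\|^2+t\le\eta^2$. Testing (11) with $d$ now yields
$$|q-q^*|\,m=|\langle Ax,d\rangle-t+t^*|\le2\|d\|\eta+\eta^2.\tag{13}$$

Apply Lemma 8 to $\nu:=\beta-\alpha$, and let $u^*$ be the solution given by (9) for $\nu^*$ and $s=p_1+p_2$. The function $z:=(u_1+u_2)-(u_1^*+u_2^*)$ satisfies $A(z+e')=\nu-\nu^*$. By Lemma 8 and (11),
$$\|z\|\le\|e'\|+\|x\|+|q-q^*|\|\phi\|.$$
Therefore
$$\sqrt2\,\|u-u^*\|=\big(\|z\|^2+\|y\|^2\big)^{1/2}\le\big(2\|e'\|^2+2\|x\|^2+\|y\|^2\big)^{1/2}+|q-q^*|\|\phi\|.$$
By (10) and (12), the last square root is at most $\sqrt8\,\eta$. Together with (13), this proves (8). ∎

The residual can be smaller than the gap, so the first part of Theorem 1 needs one more step.

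*Proof of Theorem 1(1).* Let $b:=\mathcal B(u)$, $r:=r(u)$, and take $p$ from Lemma 5. By (2), the functionals $\alpha:=f_1+p_1-Ab_1$ and $\beta:=Ab_2-f_2-p_2$ are nonnegative, with
$$\langle\alpha,u_2-b_1\rangle=\langle\beta,b_2-u_1\rangle=0.$$
Hence $\tilde d:=\min(u_2-b_1,b_2-u_1)\ge0$ satisfies $\langle\alpha+\beta,\tilde d\rangle=0$. Moreover,
$$\|\tilde d-d\|=\|\min(u_1-b_1,b_2-u_2)\|\le r.$$
We may assume $\|\phi\|r\le m/2$. Then $\hat d:=m\tilde d/\int\tilde d$ is well defined and $\|\hat d-d\|\le Cr$. At the point $\hat u:=(u_1,u_1+\hat d)\in\mathcal F_m$, the choice $\sigma_i=\nabla b_i$ gives $\eta^2=\frac12\|\hat u-b\|^2\le Cr^2$. Theorem 6 applied to $\hat u$ finishes the proof. ∎

The estimate extends to forces that depend on the gap. In that case $u$ is called a solution if $u\in S(f(d),m)$.

**Corollary 9.** *Let $f:U\to L^2(\Omega)^2$ satisfy $\|f(z)-f(z')\|_*\le L\|z-z'\|$, and let $A-g(\cdot)$ be strongly monotone with constant $c\in(0,1]$. For $u\in\mathcal F_m$, compute (7) with the forces $f(d)$. Then (8) bounds the distance of $u$ to the solution set, with $\eta$ replaced by $(1+\sqrt2L/c)\eta$.*

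*Proof.* The variational inequality for $A-g(\cdot)$ on $\{z\ge0,\ \int z=m\}$ has a unique solution $d^*$. By Lemma 7, the solution set is $S(f(d^*),m)$. Equation (11) acquires the additional term $g(d)-g(d^*)$, and testing with $y$ gives $c\|y\|^2\le\|e\|\|y\|+t$. By (10), $\|y\|\le2\eta/c$.

The fluxes $\sigma_i+\nabla A^{-1}(f_i(d^*)-f_i(d))$ are admissible for the forces $f(d^*)$. They increase $\eta$ by at most $L\|y\|/\sqrt2$, so Theorem 6 applies. ∎

In the experiments of [Ste21] one has $\Omega\subset(0,1)^2$, $f_1(d)=f_{{\rm const},1}-2d$ and a fixed $f_2$. One may take $L=\pi^{-2}$ and $c=1-\pi^{-2}$, so the factor in Corollary 9 is below $1.16$. Note that (7) is evaluated at a feasible point. A penalized iterate with the correct volume becomes feasible when its gap is replaced by $md^+/\int d^+$.

### 3.2 Three Membranes

Theorem 2 provides a nearby equilibrium with slightly wrong volumes. We correct them by first inflating both gaps and then deflating each one separately.

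For $h\in L^2(\Omega)$, let $D(h)$ minimize $\frac12\|z\|^2-(h,z)$ over $z\ge0$, and put $\Lambda(h):=AD(h)-h$. We use the following standard facts on the obstacle problem [Rod87]. The map $D$ is order preserving and nonexpansive from $U^*$ to $U$, and
$$\Lambda(h)=h^-\mathbb 1_{\{D(h)=0\}}.$$
In particular, $\Lambda$ is order reversing.

**Lemma 10.** *Let $t\ge0$, $z:=D(h)$ and $z':=D(h+t)$, and put $V:=\int z$, $V':=\int z'$. Then*
$$tV^2\le\|z\|^2(V'-V)\qquad\text{and}\qquad V\|z'-z\|\le\|z'\|(V'-V).$$

*Proof.* Let $e:=z'-z$, so that $Ae=t+\Lambda(h+t)-\Lambda(h)$. Testing with $z$ and with $e$ gives
$$tV\le\langle Ae,z\rangle\le\|e\|\|z\|,\qquad\|e\|^2\le t(V'-V).$$
Eliminating $\|e\|$ proves the first claim, and eliminating $t$ gives $V\|e\|\le\|z\|(V'-V)$. Finally, $\langle Ae,z\rangle\ge0$ implies $\|z\|\le\|z'\|$. ∎

The inflation step uses a monotone iteration on the multipliers. It is modelled on the one for oblique reflection problems in [HR81, KW96].

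**Lemma 11.** *Let $N=3$, $t\ge0$, and $u\in S_0(f)$ with $d_1,d_2\ne0$. There is $\tilde u\in S_0(f_1-t,f_2,f_3+t)$ with*
$$|\tilde u_i-u_i|\le t\phi,\qquad\int\tilde d_k\ge\int d_k+t\,\frac{(\int d_k)^2}{\|d_k\|^2}.$$

*Proof.* By (5),
$$d_1=D(g_1-\alpha_2),\quad\Lambda(g_1-\alpha_2)=\alpha_1+\beta_1,\qquad d_2=D(g_2-\beta_1),\quad\Lambda(g_2-\beta_1)=\alpha_2+\beta_2.$$
Starting from $\beta_1^0:=\beta_1$ and $\alpha_2^0:=\alpha_2$, define
$$\beta_1^{j+1}:=\min\big(\beta_1,\Lambda(g_1+t-\alpha_2^j)\big),\qquad\alpha_2^{j+1}:=\min\big(\alpha_2,\Lambda(g_2+t-\beta_1^j)\big).$$
As $\Lambda$ reverses order, these sequences and the values of $\Lambda$ are nonnegative and decreasing in $j$. They converge in $L^2$. By continuity of $\Lambda$ into $U^*$, the limits $\tilde\beta_1,\tilde\alpha_2$ form a fixed point of the iteration. Put
$$\begin{aligned}\tilde d_1&:=D(g_1+t-\tilde\alpha_2),&\tilde\alpha_1&:=\Lambda(g_1+t-\tilde\alpha_2)-\tilde\beta_1,\\ \tilde d_2&:=D(g_2+t-\tilde\beta_1),&\tilde\beta_2&:=\Lambda(g_2+t-\tilde\beta_1)-\tilde\alpha_2.\end{aligned}$$
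Then $\tilde\alpha_1=(\Lambda(g_1+t-\tilde\alpha_2)-\beta_1)^+$ lies between $0$ and $\alpha_1$. In the same way, $0\le\tilde\beta_2\le\beta_2$. The functions
$$\tilde u_2:=A^{-1}(f_2+\tilde\beta_1-\tilde\alpha_2),\qquad\tilde u_1:=\tilde u_2-\tilde d_1,\qquad\tilde u_3:=\tilde u_2+\tilde d_2$$
satisfy (4) for the new forces, with these multipliers.

We have $\tilde d_1\ge D(g_1-\alpha_2+t)\ge d_1$, and similarly for $\tilde d_2$. Lemma 10 therefore gives the volume estimate. Also, $A(\tilde u_1-u_1)\ge-t$ and $A(\tilde u_3-u_3)\le t$. The maximum principle and $\tilde d_k\ge d_k$ imply
$$-t\phi\le\tilde u_1-u_1\le\tilde u_2-u_2\le\tilde u_3-u_3\le t\phi.\qquad∎$$

*Proof of the estimates in Theorem 1(2).* Adding constants to the forces changes neither $S(f,m)$ nor $r:=r(u)$. By Lemma 5 we may thus assume $\mathcal B(u)=\mathcal B^0(u)$, with $\|F\|_{L^2}\le C$ and $r$ small. Theorem 2 gives $u'\in S_0(f)$ with
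$$\|u'-u\|_{L^2}\le Cr,\qquad\|u'-u\|\le Cr^{1/2}.$$
In particular, $|\int d_k'-m_k|\le Cr\le m_k/2$ and $\|d_k'\|\le C$.

Apply Lemma 11 to $u'$ with $t=C_1r$. For sufficiently large $C_1=C_1(\Omega,R)$ we obtain $\tilde u$ with
$$0\le\int\tilde d_k-m_k\le Cr,\qquad\|\tilde u-u'\|_{L^2}\le Cr.$$
By Lemma 4, $|A(\tilde u_i-u_i')|\le2F+t$. Hence $\|\tilde u_i-u_i'\|^2\le(2F+t,t\phi)\le Cr$.

Now keep the middle membrane fixed. By (4), $\tilde d_k=D(h_k)$ for $h_1:=A\tilde u_2-f_1+t$ and $h_2:=f_3+t-A\tilde u_2$. The function $s\mapsto\int D(h_k-s)$ is continuous. It tends to zero as $s\to\infty$, because $z=D(h_k-s)$ satisfies $s\int z=(h_k,z)-\|z\|^2\le\frac14\|h_k\|_*^2$. Choose $s_k\ge0$ such that $d_k^*:=D(h_k-s_k)$ has volume $m_k$, and set
$$u^*:=(\tilde u_2-d_1^*,\ \tilde u_2,\ \tilde u_2+d_2^*).$$
The outer membranes satisfy (4) with the pressures $s_1-t$ and $t-s_2$ and the multipliers $\Lambda(h_k-s_k)$. The middle membrane keeps its multipliers, which remain complementary because $0\le d_k^*\le\tilde d_k$. Thus $u^*\in S(f,m)$ by (6). Lemma 10 gives $\|u^*-\tilde u\|\le Cr$, and the triangle inequality concludes the proof. ∎

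The deflation uses that each gap is bounded by an outer membrane. This fails for $N\ge4$.

## 4 Counterexamples

### 4.1 Optimality of the Exponent

The next theorem completes the proof of Theorem 1(2). It also shows that the square root in Theorem 2 is necessary.

**Theorem 12.** *Let $N\ge3$, and let $\kappa:(0,\infty)\to(0,\infty)$ be nondecreasing with $\kappa(t)=o(\sqrt t)$ as $t\to0$. There are $f\in L^\infty(\Omega)^N$, volumes $m$ and a bounded sequence $u^j\in\mathcal F_m$ with*
$$0<\eta_{\rm opt}(u^j)\to0,\qquad\frac{\operatorname{dist}(u^j,S(f,m))}{\kappa(\eta_{\rm opt}(u^j))}\to\infty.$$
*The same holds for the problem without volume constraints.*

*Proof.* Take nonzero $\psi_j\in C_c^\infty(\Omega)$, $j\ge0$, with disjoint supports and $0\le\psi_j\le1$, each radial about a point $x^j$. For $j\ge1$ let $0<\varepsilon_j\le4^{-j}(1+\|\psi_j\|_{C^2})^{-2}$, to be decreased below. Define
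$$z_j:=\varepsilon_j\psi_j\sin\frac{x_1-x_1^j}{\sqrt{\varepsilon_j}},\qquad\Psi:=\psi_0+\sum_{j\ge1}\varepsilon_j\psi_j,$$
$$w_2:=\sum_{j\ge1}z_j,\qquad w_i:=(i-2)\Psi\quad(i\ne2).$$
The series converge in $U$, and $f_i:=Aw_i\in L^\infty(\Omega)$. Since $|w_2|\le\Psi$ and $\int z_j=0$, we have $w\in\mathcal F_m$ with $m_k:=\int\Psi$.

We first determine the solutions. Let $u\in S_0(f+p)\cap\mathcal F_m$. If $q_k<0$, then $d_k(w)$ is a barrier, and equality of the volumes gives $d_k(u)=d_k(w)$. This contradicts Lemma 4(a), so all $q_k\ge0$. Lemma 4(c) gives
$$u_N-u_1\ge w_N-w_1+\phi\sum_kq_k,$$
and integration shows $q=0$.

Once $q=0$, the volumes are no longer needed. The barriers and the last inequality give $d_k(u)=d_k(w)$ for all $k$, and then Lemma 4(c) gives $\alpha_1=0$. Thus $u_1=w_1+p_1\phi$, and
$$S(f,m)=\{(w_i+s\phi)_i:s\in\mathbb R\},\qquad S_0(f)=\{w\}.$$

Now close the gaps on the $j$-th support. With $c_j:=\int\psi_j/\int\psi_0$, put
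$$u_2^j:=w_2-z_j,\qquad u_i^j:=(i-2)(\Psi-\varepsilon_j\psi_j+\varepsilon_jc_j\psi_0)\quad(i\ne2).$$
Then $u^j\in\mathcal F_m$. The function $Au_2^j-f_2$ is supported where $u_1^j=u_3^j=0$, so $u_2^j$ is its own best response. For $i\neq2$ we use $J_i(u_i^j)-\min_UJ_i=\frac12\|u_i^j-w_i\|^2$. In both problems this gives $\eta_{\rm opt}(u^j)\le M_j\varepsilon_j$, where $M_j$ depends only on $N$, $\psi_0$ and $\psi_j$.

Since $z_j$ is orthogonal to $\phi$ in $U$, the distance of $u^j$ to either solution set is at least $\|z_j\|$. Moreover,
$$\|z_j\|/\sqrt{\varepsilon_j}\to\|\psi_j\|_{L^2}/\sqrt2\qquad\text{as }\varepsilon_j\to0.$$
It remains to choose $\varepsilon_j$ so small that $M_j\varepsilon_j\le1/j$ and $\|z_j\|\ge j\,\kappa(M_j\varepsilon_j)$. ∎

### 4.2 Loss of Solutions for Four Membranes

We construct a family of equilibria whose pressure differences are trapped in a bounded region. The mechanism is as follows. Inflating an outer gap, with the volume of the middle gap fixed, eventually forces the middle pressure difference down. The middle gap then collapses on a small ball, and the resulting contact force removes more volume from the outer gaps than was gained.

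For a ball $\omega$, let $\tau(\omega)$ be the integral of its torsion function. For $\omega\subset\Omega$, $e\in U$ and $c\in\mathbb R$, the maximum principle gives
$$e\ge0\text{ in }\Omega,\quad Ae\ge c\text{ in }\omega\quad\Longrightarrow\quad\int e\ge c\,\tau(\omega).\tag{14}$$
The following auxiliary functions are constructed in the appendix.

**Lemma 13.** *There are $H>0$, balls $\omega_1$ and $\omega_2\subset\omega_3$ in $\Omega$, and nonnegative, nonzero $\theta,\chi,w,\psi\in C_c^\infty(\Omega)$ with these properties:*

- *the support of $\theta$ is disjoint from those of $\chi$, $w$ and $\psi$;*
- *$A\theta\le1$, $A\chi\le1$ and $Aw\le1$ in $\Omega$;*
- *$A\theta=1$ on $\omega_1$, $A\chi=1$ on $\omega_3$, and $\operatorname{supp}\psi\subset\omega_3$;*
- *$Aw=-H$ and $A\psi\ge H+2$ on $\omega_2$;*
- *$\int w<\tau(\omega_1)$ and $2\int\chi=H\tau(\omega_2)$.*

Let $N=4$. The function $\lambda:=1-A\chi-A\theta$ is nonnegative and vanishes on $\omega_3$. We choose
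$$f_1:=-A\psi+2\lambda,\quad f_2:=-2A\theta,\quad f_3:=Aw+2A\theta,\quad f_4:=A(w+\psi)-2\lambda,$$
so that
$$g_1=g_3=A\psi-2(1-A\chi),\qquad g_2=Aw+4A\theta.$$
The point $u^0:=(-\psi,0,w,w+\psi)$ belongs to $S_0(f)$. Indeed, (4) holds with
$$\alpha_1=\beta_3=2\lambda,\qquad\beta_1=\alpha_3=2(A\theta)^+,\qquad\alpha_2=\beta_2=2(A\theta)^-.$$
Define the open set $P:=\{p\in\mathbb R^4:q_1<2,\ q_2>-1,\ q_3<2\}$ and
$$Z:=\Big\{(u,p):p\in\overline P,\ u\in S_0(f+p),\ \int d_1\ge\int\psi,\ \int d_2=\int w,\ \int d_3=\int\psi\Big\}.$$
It contains $(u^0,0)$.

**Lemma 14.** *If $(u,p)\in Z$, then $p\in P$ and $|q_k|\le2$ for all $k$.*

*Proof.* We use Lemma 4 with $g_k+q_k$ in place of $g_k$.

Let $k\in\{1,3\}$. If $q_k<0$, then $\psi$ is a barrier, and the volume condition forces $d_k=\psi$. This contradicts Lemma 4(a). So $0\le q_k\le2$, and
$$A(\psi+q_k\chi)-g_k-q_k=(2-q_k)(1-A\chi)\ge0.$$
Therefore
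$$d_k\le\psi+q_k\chi\qquad(k=1,3).\tag{15}$$

On $\omega_1$ we thus have $d_1=d_3=0$, and $g_1+g_2+g_3=0$ there. Lemma 4(c) gives $Ad_2\ge q_1+q_2+q_3$ on $\omega_1$. By (14),
$$q_1+q_2+q_3\le\frac{\int w}{\tau(\omega_1)}<1.$$
Hence $q_1+q_3<2$ and $q_2<1$.

It remains to exclude $q_2=-1$. In that case $4\theta$ is a barrier for $d_2$, so $d_2=0$ on $\omega_2$. On this ball,
$$g_1+q_1\ge H+2,\qquad g_2+q_2=-H-1,\qquad g_3+q_3\ge H+2.$$
Lemma 4(d), applied with $(i,l)=(1,3),(2,4),(1,4)$, shows that $d_1,d_3>0$ a.e. on $\omega_2$. Thus $\alpha_1=\beta_3=0$ there, and Lemma 4(c) reads
$$A(d_1+d_3)=2A\psi+q_1+q_3-H-1\quad\text{on }\omega_2.$$
The function $e:=2\psi+(q_1+q_3)\chi-d_1-d_3$ is nonnegative by (15) and satisfies $Ae=H+1$ on $\omega_2$. By (14) and the volume conditions,
$$(H+1)\tau(\omega_2)\le\int e\le(q_1+q_3)\int\chi\le H\tau(\omega_2),$$
which is a contradiction. ∎

*Proof of Theorem 1(3).* We use the following compactness property. If $v^j\in S_0(f+p^j)$ with $p^j$ bounded, then a subsequence of $(v^j,p^j)$ converges in $U^N\times\mathbb R^N$ to some $(v,p)$ with $v\in S_0(f+p)$. Indeed, $Av_i^j$ and the multipliers constructed in Lemma 4 are bounded in $L^2$, and $A^{-1}:L^2(\Omega)\to U$ is compact. Hence (4) passes to the limit.

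Let first $N=4$. The shift $(u_i,p_i)_i\mapsto(u_i+s\phi,p_i+s)_i$ preserves (4) and the gaps. After normalizing $p_1=0$, Lemma 14 and compactness show that $\int d_1$ attains its maximum $m_1^*$ over $Z$, at a point $(u^*,p^*)$. Put
$$m^j:=\Big(m_1^*+\frac1j,\ \int w,\ \int\psi\Big).$$
We claim that
$$\liminf_{j\to\infty}\operatorname{dist}_{L^2}\big(u^*,S(f,m^j)\big)>0.\tag{16}$$

Otherwise there are, along a subsequence, points $v^j\in S_0(f+p^j)\cap\mathcal F_{m^j}$ with $v^j\to u^*$ in $L^2$. Maximality of $m_1^*$ implies $p^j\notin\overline P$. We have $q_k^j\ge-\|g_k\|_\infty$, since otherwise $0$ would be a barrier. Testing Lemma 4(c) with $\phi$ bounds $\sum_kq_k^j$ from above. So $q^j$ is bounded, and Lemma 4 bounds $v_i^j-p_1^j\phi$ in $U$. Since $v^j$ is bounded in $L^2$, the sequence $p^j$ is bounded as well.

In the limit we obtain $p\notin P$ with $u^*\in S_0(f+p)$. By (2), the set of all pressures $p'$ with $u^*\in S_0(f+p')$ is convex. It contains $p^*\in P$ and $p\notin P$, hence some $\bar p\in\partial P$. But then $(u^*,\bar p)\in Z$, contrary to Lemma 14. This proves (16).

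Now let $N>4$. For $i>4$ and a constant $\Gamma>0$, put
$$f_i:=f_4,\qquad p_i^*:=p_4^*+(i-4)\Gamma,\qquad u_i^*:=A^{-1}(f_i+p_i^*).$$
As $Au_4^*\in L^\infty(\Omega)$, we have $d_k^*\ge\frac\Gamma2\phi$ for $k\ge4$ if $\Gamma$ is large. The extended point satisfies (4) for the forces $f+p^*$, with $\alpha_k=\beta_k=0$ for $k\ge4$. Set $m_k^j:=\int d_k^*$ for these $k$.

Consider any $v\in S_0(f+p)\cap\mathcal F_{m^j}$. For $k\ge4$, the barrier $q_k^+\phi$ shows $q_k\ge\Gamma/2$. For $k\le3$, we have $g_k+q_k\ge-2\|g_k\|_\infty$ as before. If $\Gamma>4\sum_{k\le3}\|g_k\|_\infty$, Lemma 4(d) implies $d_4(v)>0$ a.e. Hence $\alpha_4=0$, and $(v_1,\dots,v_4)$ solves the four-membrane problem. Thus (16) holds for every $N\ge4$.

Finally, let $u^j$ arise from $u^*$ by replacing $u_1^*$ with $u_1^*-d_1^*/(jm_1^*)$. Then $u^j\in\mathcal F_{m^j}$ and $u^j\to u^*$, so the triples $(f,m^j,u^j)$ are $R$-admissible for some $R$. The gaps of $u^j$ and $u^*$ have the same zero sets. Inserting $\sigma_i=\nabla u_i^*$, $p^*$ and the multipliers of $u^*$ into (7) therefore gives
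$$\eta_{\rm opt}(u^j)^2\le\tfrac12\|u^j-u^*\|^2\to0.$$
Together with (16), this is the assertion. ∎

## 5 Conclusion

For the two-membrane QVI of [Ste21], the primal-dual gap at a feasible point yields a guaranteed bound for the distance to the solution set, although this set can be infinite-dimensional. A third membrane lowers the exponent in the energy norm to $\frac12$. From four membranes on, the gap gives no bound that is locally uniform in the volumes. By Theorem 2, this last effect is caused by the volume constraints. We have not determined whether, for $N\ge4$ and fixed data, a Hölder bound with a data-dependent constant always holds.

## A Appendix

*Proof of Lemma 13.* Let $h\in C_c^\infty(\mathbb R^n)$ be radial with $\int h=0$. Then $-\Delta z=h$ has a radial solution $z\in C_c^\infty(\mathbb R^n)$, determined by
$$z'(s)=-s^{1-n}\int_0^sh(t)\,t^{n-1}\,dt.$$

First choose $h\le1$ with $h=1$ on the ball $B_2$ and with only one sign change in the radial variable. The resulting function $\chi_0$ is radially nonincreasing, nonnegative, and positive on $B_2$. Set $H:=2\int\chi_0/\tau(B_1)$.

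Next choose $h\le\frac12$ with $h=-H-\frac12$ on $B_1$, and let $z$ be the corresponding solution. For large $\ell$, the function
$$w_0:=z+\tfrac12\ell^2\chi_0(\cdot/\ell)$$
is nonnegative. It satisfies $-\Delta w_0\le1$ everywhere and $-\Delta w_0=-H$ on $B_1$.

The scaling $v\mapsto s^2v((\cdot-x)/s)$ preserves the values of the Laplacian. It multiplies integrals by $s^{n+2}$, and $\tau(B_s)=s^{n+2}\tau(B_1)$. Fix two disjoint balls in $\Omega$. Let $\theta$ be a scaled copy of $\chi_0$ supported in the first ball, and let $\omega_1$ be the image of $B_2$. Let $\chi$ and $w$ be copies of $\chi_0$ and $w_0$ supported in the second ball, with a common centre and a common scale so small that $\int w<\tau(\omega_1)$. Let $\omega_2$ and $\omega_3$ be the corresponding images of $B_1$ and $B_2$.

Finally, take a paraboloid with Laplacian $-(H+2)$ that is positive on $\omega_3$. Multiplying it by a nonnegative cutoff in $C_c^\infty(\omega_3)$ that equals $1$ on $\omega_2$ gives $\psi$. ∎
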